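\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\bl}{\mathsf{o}}
\newcommand{\en}{\mathsf{e}}
\newenvironment{proof}{\noindent{\it Proof:}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Undecidability in linear-quadratic differential games of backward doubly stochastic differential equations}
\author{Claude}
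\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\; We ask when a two-person linear-quadratic game of a backward doubly stochastic differential equation has an open-loop Nash equilibrium, or equivalently when its initial coupled Hamiltonian system is solvable. We prove that no algorithm answers this question. The coefficients are constant rational matrices of unrestricted size, each payoff is uniformly concave, and the horizon is fixed and may be arbitrarily short.

Under full information, with both Brownian motions of dimension at least two, one cannot distinguish games that have a unique equilibrium for every terminal value, stably under perturbation of the coefficients, from games that have none for a generic terminal value. In the same setting, uniform convexity and solvability for all terminal values are undecidable for one-player and zero-sum problems with indefinite state weights. Under full information, existence of a Nash equilibrium for a constant terminal value is undecidable even with scalar Brownian motions. If the horizon is rational and both noises have dimension at least two, this problem is $\Sigma^0_2$-complete, and there is a game whose unique equilibrium has a noncomputable payoff. The last two results also hold, with noises of dimensions three and four, when the players observe only the forward noise.

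\vspace{0.3cm}

\section{Introduction}

Linear-quadratic (LQ) games are the stochastic differential games for which one expects complete answers: a test on the coefficients that tells whether an equilibrium exists, and a method for calculating it. This paper shows that for games of backward doubly stochastic differential equations (BDSDEs) neither is possible in general. We first describe the game and its Hamiltonian system.

Fix $T>0$ and independent standard Brownian motions $W\in\R^d$ and $B\in\R^l$. Let $\cF^W_t$ and $\cF^B_{t,T}$ be the completed $\sigma$-fields generated by $W$ on $[0,t]$ and by the increments of $B$ on $[t,T]$. Put
$$\cF_t=\cF^W_t\vee\cF^B_{t,T}.$$
This family is not a filtration. The players have information $\cE_t\subseteq\cF_t$, and Player $i$ chooses a control $v_i$ from the space $\cU_i$ of square integrable $\cE_t$-adapted processes with values in $\R^{k_i}$. The state $(Y,Z)\in\R^m\times\R^{m\times d}$ solves
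\begin{equation}\label{state}
\left\{\begin{aligned}
-dY=&\ [A_1Y+B_1Z+C_1v_1+D_1v_2]dt\\
&+[A_2Y+B_2Z+C_2v_1+D_2v_2]\hat dB-ZdW,\\
Y(T)=&\ \xi\in L^2(\cF_T;\R^m),
\end{aligned}\right.
\end{equation}
where $\hat dB$ denotes the backward It\^o integral. Player $i$ maximizes
\begin{equation}\label{payoff}
\begin{aligned}
J_i(v_1,v_2)=-\frac12\E\Big\{&\langle F_{i1}Y(0),Y(0)\rangle+\int_0^T\big[\langle F_{i2}Y,Y\rangle+\langle F_{i3}Z,Z\rangle\\
&+\langle F_{i4}v_1,v_1\rangle+\langle F_{i5}v_2,v_2\rangle\big]dt\Big\},
\end{aligned}
\end{equation}
with $F_{i1},F_{i2},F_{i3}\geq0$ and $F_{i4},F_{i5}>0$.

This is the matrix version of the game with which Hui and Xiao \cite{HX} motivate their theory. By their maximum principle and verification theorem, or directly by It\^o's formula and concavity, $(u_1,u_2)$ is an equilibrium point if and only if
\begin{equation}\label{ham}
\left\{\begin{aligned}
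u_1&=-F_{14}^{-1}\E[C_1^*y_1+C_2^*z_1|\cE_t],\qquad
u_2=-F_{25}^{-1}\E[D_1^*y_2+D_2^*z_2|\cE_t],\\
dy_i&=(A_1^*y_i+A_2^*z_i+F_{i2}Y)dt+(B_1^*y_i+B_2^*z_i+F_{i3}Z)dW-z_i\hat dB,\\
y_i(0)&=F_{i1}Y(0),\qquad i=1,2.
\end{aligned}\right.
\end{equation}
Equations \eqref{state} and \eqref{ham} form an initial coupled linear forward-backward doubly stochastic differential equation (FBDSDE). This characterization leaves open the basic question: for which coefficients does the system have a solution?

BDSDEs were introduced by Pardoux and Peng \cite{PP}. Peng and Shi \cite{PS} solved coupled FBDSDEs under monotonicity conditions. Han, Peng and Wu \cite{HPW} obtained a maximum principle and treated LQ control. Zhang and Shi \cite{ZS} considered fully coupled control systems and LQ games, and Song and Wang \cite{SW} considered mean-field systems. The existence theorems in this literature give sufficient conditions.

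Much more is known when there is no backward integral. See Yong \cite{Yong} for linear forward-backward equations, Hamad\`ene \cite{Ham} and Sun and Yong \cite{SY} for forward LQ games, and Wang and Yu \cite{WY} for backward games. For forward LQ control, Sun, Li and Yong \cite{SLY} proved that uniform convexity is equivalent to strongly regular solvability of a Riccati equation. With constant coefficients and a short horizon, this comes down to one matrix inequality.

We show that no effective criterion of this kind exists for doubly stochastic systems. In each statement below, $T$, $d$ and $l$ are fixed and the coefficients are constant rational matrices. The dimensions $m,k_1,k_2$ are part of the input, so nothing is claimed about the scalar examples of \cite{HX}.
\begin{enumerate}
\item Let $\cE_t=\cF_t$ and $d,l\geq2$. No algorithm separates well posed games from games without an equilibrium for generic $\xi$ (Theorem \ref{main}). In particular, solvability for all $\xi$ of linear initial coupled FBDSDEs is undecidable.
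\item Let $\cE_t=\cF_t$. Existence of an equilibrium for a constant $\xi$ is undecidable, even if $d=l=1$ (Theorem \ref{scalar}).
\item Let $\cE_t=\cF_t$ and $d,l\geq2$, and allow indefinite state weights. Uniform convexity is undecidable. So is the existence, for all $\xi$, of an optimal control or a saddle point (Theorem \ref{zero}).
\item Let $T$ be rational. Assume either $\cE_t=\cF_t$ and $d,l\geq2$, or $\cE_t=\cF^W_t$ and $(d,l)=(3,4)$. Existence of an equilibrium for a constant $\xi$ is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. Moreover, one such game has a unique equilibrium with a noncomputable payoff (Theorem \ref{degree}).
\end{enumerate}

The cause is the two-sided form of $\cF_t$. Each term in the Wiener chaos expansion of an $\cF_t$-adapted process carries a word of $W$-indices before $t$ and a word of $B$-indices after $t$. We regard these words as the two halves of a tape, with the head at $t$. Solving a BDSDE rewrites one letter and moves the head to the left. Solving the adjoint equation moves it to the right. Neither operation becomes small as $T\to0$, and the equilibrium condition can combine them into any Turing machine.

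Several ingredients come from other fields. Encoding a computation in a linear operator goes back to Feynman and Kitaev \cite{KSV}. It underlies the undecidability theorems of Cubitt, Perez-Garcia and Wolf \cite{CPW} on spectral gaps and of Grabowski \cite{Gra} on group rings of products of lamplighter groups. The latter is the closest in spirit to our construction. Hooper's theorem on mortal machines \cite{Hoo} was applied to nonlinear stability problems by Blondel et al.\ \cite{BBKT}. The device of making one player copy the other is that of imitation games \cite{MT}, and our noncomputable payoff is a number of Specker's type \cite{Spe}. Ibragimov, Khoussainov and Pauly \cite{IKP} proved undecidability for pursuit games whose data include arbitrary computable control functions. To our knowledge, the simulation of Turing machines by doubly stochastic equations, and the four results above, are new.

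Section 2 formulates the problems. Section 3 constructs the simulation and treats the nonzero-sum and zero-sum cases. Section 4 works out an example with a constant terminal value, under full and partial information. Section 5 concludes.

\section{Formulation of the problem}

Let $\cH$ be the Hilbert space of real $\cF_t$-adapted processes with $\|v\|^2=\E\int_0^T|v|^2dt<\infty$. Let $\Pi$ be the orthogonal projection onto the $\cE_t$-adapted processes, acting componentwise on $\cH^p$. Full information means $\cE_t=\cF_t$, that is, $\Pi=I$.

\medskip
\noindent Assumption (H1): All coefficients are constant matrices with rational entries, and the weights are symmetric. The linear map $B_2:\R^{m\times d}\to\R^{m\times l}$ has norm less than one for the Euclidean norms.

\medskip
\noindent Assumption (H2): $F_{i1},F_{i2},F_{i3}\geq0$ and $F_{i4},F_{i5}>0$ for $i=1,2$.

\medskip
Under (H1), equation \eqref{state} has a unique square integrable solution, and $(Y(0),Y,Z)$ is a bounded linear function of $(\xi,v_1,v_2)$. The solution is obtained by Picard iteration, which is a contraction for an exponentially weighted norm with explicit constants \cite{PP}.

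\medskip
{\it Problem (NZSG):}\; Under (H1) and (H2), find $(u_1,u_2)\in\cU_1\times\cU_2$ such that
$$J_1(u_1,u_2)\geq J_1(v_1,u_2),\qquad J_2(u_1,u_2)\geq J_2(u_1,v_2)$$
for all $(v_1,v_2)\in\cU_1\times\cU_2$. Such a pair is an {\it equilibrium point}.

\medskip
{\it Problem (ZSG):}\; Under (H1), and with no sign condition on $F_1,F_2,F_3$, let
\begin{equation}\label{zs}
J(v_1,v_2)=\frac12\E\Big\{\langle F_1Y(0),Y(0)\rangle+\int_0^T\big[\langle F_2Y,Y\rangle+\langle F_3Z,Z\rangle+|v_1|^2-|v_2|^2\big]dt\Big\}.
\end{equation}
Find $(u_1,u_2)$ such that $J(u_1,v_2)\leq J(u_1,u_2)\leq J(v_1,u_2)$ for all $(v_1,v_2)\in\cU_1\times\cU_2$. Such a pair is a {\it saddle point}.

\medskip
We call either problem a {\it pure noise game} if $A_1,B_1,C_1,D_1,A_2$ and the running weights on $Y$ all vanish.

In Problem (NZSG), $J_i$ is quadratic and uniformly concave in $v_i$. The equilibrium points are therefore the solutions $u=(u_1,u_2)$ of
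\begin{equation}\label{foc}
\cA u-\cB\xi:=-\big(\nabla_{v_1}J_1(u),\nabla_{v_2}J_2(u)\big)=0,
\end{equation}
where $\cA$ and $\cB$ are bounded linear operators. We call the game {\it well posed} if $\cA$ has a bounded inverse. There is then a unique equilibrium point for every $\xi$. This remains true after any sufficiently small real perturbation of the coefficients, because $\cA$ depends continuously on them.

In general, the terminal values for which \eqref{foc} is solvable form a linear subspace. This subspace is a countable union of closed sets, since $\cA$ maps closed balls onto weakly compact sets. Hence {\it it is meagre as soon as it misses one terminal value}.

We now recall what we need from computability theory. A Turing machine $M$ has a finite set of states $\cQ$, a finite alphabet $\Sigma$, and at most one instruction
$$(q,\ta)\to(q',\ta',\delta),\qquad\delta\in\{-1,0,1\},$$
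for each $(q,\ta)\in\cQ\times\Sigma$. In state $q$, reading $\ta$, it writes $\ta'$, moves by $\delta$ and enters state $q'$. It halts when no instruction applies. A configuration consists of a state and an arbitrary two-sided infinite tape, indexed from the head. The machine is {\it mortal} if it halts from every configuration. It is {\it reversible} if no two configurations have the same successor.
\begin{itemize}
\item[(C1)] Mortality is undecidable (Hooper \cite{Hoo}). It remains undecidable for reversible machines (Kari and Ollinger \cite{KO}).
\item[(C2)] It is undecidable whether a two-counter machine, started with both counters zero, reaches its halting state \cite[Chapter 14]{Min}. In every other state such a machine either increases a counter, or tests a counter and decreases it if it is nonzero. The next state may depend on the result of the test.
\item[(C3)] Deciding whether a given program enumerates a finite set is $\Sigma^0_2$-complete \cite[Chapter IV]{Soa}.
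\end{itemize}
Here a property is $\Sigma^0_2$ if it can be written as $\exists n\,\forall n'\,(\cdots)$ with a decidable predicate. It is $\Sigma^0_2$-hard if every $\Sigma^0_2$ property reduces computably to it, and $\Sigma^0_2$-complete if it is both.

\section{Differential games of BDSDEs}
\subsection{Nonzero-sum case}

We begin with the tape. Let $\Delta_n=\{0<t_1<\dots<t_n<T\}$. For words $\alpha=i_1\cdots i_a$ over $\{1,\dots,d\}$ and $\beta=j_1\cdots j_b$ over $\{1,\dots,l\}$, and for $\varphi\in L^2(\Delta_{a+b+1})$, define
$$[\alpha|\beta;\varphi](t)=\int\limits_{s_1<\dots<s_a<t<r_1<\dots<r_b}\varphi(s,t,r)\,dW^{i_1}_{s_1}\cdots dW^{i_a}_{s_a}\,dB^{j_1}_{r_1}\cdots dB^{j_b}_{r_b}.$$
This is a multiple Wiener--It\^o integral with a deterministic kernel. The chaos expansion of $L^2(\cF_t)$, integrated over $t$, gives an isometric orthogonal decomposition
\begin{equation}\label{chaos}
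\cH=\bigoplus_{\alpha,\beta}L^2(\Delta_{|\alpha|+|\beta|+1}).
\end{equation}
We call $|\alpha|+|\beta|$ the {\it level} of a summand. We also write $I^W(\gamma;\varphi)$ and $I^B(\gamma;\varphi)$ for the multiple integrals of $\varphi$ over $\Delta_{|\gamma|}$ against the components of $W$, respectively $B$, listed in the word $\gamma$.

Define partial isometries by
\begin{gather*}
S_{ij}[\alpha i|\beta;\varphi]=[\alpha|j\beta;\varphi],\\
R_iI^W(\alpha i;\varphi)=[\alpha|\emptyset;\varphi],\qquad E_j[\emptyset|\beta;\varphi]=I^B(j\beta;\varphi),
\end{gather*}
and let them vanish on all other summands. None of them changes the kernel $\varphi$.

\begin{lemma}[Motion of the head]\label{shift}
Let $\sigma_1,\dots,\sigma_l\in\cH$. The solution of
$$-dY=\sum_j\sigma_j\hat dB^j-\sum_iZ_idW^i,\qquad Y(T)=\xi,$$
satisfies
$$Z_i=R_i\xi+\sum_jS_{ij}\sigma_j,\qquad Y(0)=\E\xi+\sum_jE_j\sigma_j.$$
If $\xi=0$, then $\E|Y(0)|^2+\|Z\|^2=\|\sigma\|^2$.
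\end{lemma}
\begin{proof}
For $\sigma=0$ this is the martingale representation of $\xi$. By linearity and continuity, it remains to treat $\xi=0$ with a single nonzero $\sigma_j=[\alpha|\beta;\varphi]$. We may take $\varphi$ to be the indicator of a product of disjoint ordered intervals.

Let $a=|\alpha|$. Consider the multiple integral of $\varphi(t_1,t_2,\dots)$ in which the first $a$ variables are integrated against $W$ along $\alpha$, and the others against $B$ along $j\beta$. Then $\int_t^T\sigma_j\hat dB^j$ is its part over $\{t_{a+1}>t\}$. With $Z_i=S_{ij}\sigma_j$, the integral $\int_t^TZdW$ is its part over $\{t_a>t\}$, where $t_0=0$. Their difference $Y(t)$ is the part over
\begin{equation}\label{gap}
\{t_a\leq t<t_{a+1}\}.
\end{equation}
It is $\cF_t$-measurable, so $(Y,Z)$ is the solution. Setting $t=0$ gives $Y(0)$. The last identity holds because $\sigma\mapsto(Y(0),Z)$ maps distinct summands isometrically to distinct summands.
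\end{proof}

Next we describe a class of equations that occur as equilibrium conditions. A {\it system} is an equation \eqref{state}, satisfying (H1), with a single control $v\in\cH^p$. An {\it output} is a finite list whose entries are rational linear forms, either in $Y(0)$ or in the process $(Y,Z,v)$. It can be written as $Qv+L\xi$, where $Q$ and $L$ are bounded operators into a finite product of copies of $L^2(\cF_0)$ and $\cH$. We call such an operator $Q$ {\it causal}.

Lists and rational linear combinations of causal operators are causal, as one sees by running systems side by side. Compositions are causal too: use a process output of one system as the control of another. The joint matrix $B_2$ is then block triangular. Multiplying the second state by a small rational number makes the off-diagonal block small, so that (H1) holds. In particular, by Lemma \ref{shift}, all rational polynomials in the $S_{ij}$ are causal.

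An operator $K$ on $\cH^p$ is {\it realizable} if $K=P^*Q$ for causal $P,Q$ with the same target space. A sum $\sum_jP_j^*Q_j$ has this form, with $P=(P_j)_j$ and $Q=(Q_j)_j$. Hence rational linear combinations and matrices of realizable operators are realizable. A {\it source} is a map $f(\xi)=P^*L\xi$, where $P$ is causal and $L\xi$ is an output of a system with zero control.

\begin{lemma}[Imitation]\label{imit}
From a realizable operator $K$ and a source $f$ one can compute a game satisfying (H1) and (H2) with the following properties.

(i) For the terminal value $(\xi,0)$, the equilibrium points are exactly the pairs $(u,u)$ with
\begin{equation}\label{fixed}
u=\Pi\big(Ku+f(\xi)\big).
\end{equation}
At such a point, $J_2=-\frac32\|u\|^2$.

(ii) Under full information, the game is well posed if $I-K$ is invertible.

(iii) If the systems used have no drift, and the process $Y$ occurs neither in their coefficients nor in their outputs, it is a pure noise game.
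\end{lemma}
\begin{proof}
By forming lists we may write $K=P^*Q$ and $f=P^*L$ with the same $P$. Take $k_1=k_2=p$ and
\begin{align*}
-2J_1&=\|v_1\|^2+\|v_2\|^2+\|P(v_1-v_2)-Qv_2-L\xi\|^2,\\
-2J_2&=\|v_1\|^2+\|v_2\|^2+\|v_2-2v_1\|^2.
\end{align*}
The last terms are squared norms of outputs of one joint system, whose terminal value is $\xi$ in the source component and zero elsewhere.

We must put these payoffs in the form \eqref{payoff}, which has no cross terms between state and control. Entries that are linear forms in $Y(0)$ need no change. For each process entry $\eta$, append a scalar state
\begin{equation}\label{append}
-dY'=\epsilon\eta\,\hat dB^1-Z'dW,\qquad Y'(T)=0,
\end{equation}
with a rational $\epsilon>0$ so small that (H1) holds. By Lemma \ref{shift},
$$\|\eta\|^2=\epsilon^{-2}\big(\E|Y'(0)|^2+\|Z'\|^2\big).$$
This gives \eqref{payoff} with nonnegative state weights, $F_{i2}=0$ and $F_{i4}=F_{i5}=I$. It also proves (iii).

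Put $w=v_1-v_2$. The two components of \eqref{foc} are
$$(I+\Pi P^*P)w+v_2-\Pi\big(Kv_2+f(\xi)\big)=0,\qquad -2w=0.$$
This proves (i). In the variables $(w,v_2)$ the operator $\cA$ is triangular, and under full information its diagonal entries are $-2I$ and $I-K$. This proves (ii).
\end{proof}

We now put a Turing machine $M$ on the tape. Let $d,l\geq2$, and identify $\Sigma$ with a subset of $\{1,2\}^k$ for some $k\geq1$. A {\it finite configuration} is a triple $c=(q,\alpha,\beta)$, with $q\in\cQ$ and words $\alpha,\beta$ as in \eqref{chaos}. We call it {\it binary} if it contains only the letters $1$ and $2$. The head scans the last $k$ letters of $\alpha$. An instruction $(q,\ta)\to(q',\ta',\delta)$ defines a successor $c^+$ by
\begin{equation}\label{rules}
\begin{aligned}
(q,\alpha\ta,\beta)^+&=(q',\alpha,\ta'\beta)&&\text{if }\delta=-1,\\
(q,\alpha\ta,\beta)^+&=(q',\alpha\ta',\beta)&&\text{if }\delta=0,\\
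(q,\alpha\ta,\tb\beta)^+&=(q',\alpha\ta'\tb,\beta)&&\text{if }\delta=1\text{ and }\tb\in\Sigma.
\end{aligned}
\end{equation}
In all other cases $c^+$ is undefined. The level is preserved.

Let $(e_q)$ be the standard basis of $\R^{\cQ}$, and write $[c;\varphi]=e_q[\alpha|\beta;\varphi]\in\cH^{\cQ}$. Define
$$K_M[c;\varphi]=[c^+;\varphi],$$
with value zero if $c^+$ is undefined. Then $K_M=\sum_\iota K_\iota$, with one term for each instruction $\iota$.

\begin{lemma}[Simulation]\label{sim}
(i) Each $K_\iota$ is realizable, by polynomials in the $S_{ij}$.

(ii) If $M$ is mortal, then $K_M$ is nilpotent.

(iii) If $M$ is not mortal and $r\geq1$, then every sufficiently high level contains a run $c_0,\dots,c_r$ of binary configurations with $c_{j+1}=c_j^+$, whose right words have length at most $kr$, and one of whose right words is empty.

(iv) If $M$ is reversible, then $c\mapsto c^+$ is injective.
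\end{lemma}
\begin{proof}
(i) For $\ta=i_1\cdots i_k$ and $\tb=j_1\cdots j_k$, let $S_{\ta,\tb}=S_{i_1j_1}\cdots S_{i_kj_k}$. This operator sends $[\alpha\ta|\beta;\varphi]$ to $[\alpha|\tb\beta;\varphi]$ and vanishes on the other summands. The only nonzero entry of the matrix $K_\iota$ is in position $(q',q)$. In the three cases of \eqref{rules} it is, respectively,
$$S_{\ta,\ta'},\qquad S_{\ta',\ta}^*S_{\ta,\ta},\qquad\Big(S_{\ta',\ta}\sum_{\tb\in\Sigma}S_{\tb,\tb}\Big)^*S_{\ta,\ta}.$$

(ii) A finite configuration can be completed to an infinite one. Cut its words into blocks of length $k$, starting at the head. Keep the blocks that belong to $\Sigma$, and put a fixed symbol in every other cell. A run of $r$ steps under \eqref{rules} then gives a run of $r$ steps of $M$.

The infinite configurations that survive $r$ steps form a decreasing sequence of compact sets. If $M$ is mortal, their intersection is empty, so one of them is empty. Thus $K_M^r=0$ for some $r$.

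(iii) Take the first $r$ steps of an infinite run, and keep only the cells visited by the head. Add copies of the letter $1$ on the left to reach the required level. The right word is empty when the head is on the rightmost visited cell.

(iv) Each instruction acts injectively. Suppose that two different instructions lead to the same finite configuration. Its completion in (ii) keeps the symbols written by both, so both can be undone on the infinite tape. The two predecessors are distinct, since different instructions apply to them. This contradicts reversibility.
\end{proof}

Finally we need a source that reaches every binary configuration. Consider the $\R^{\cQ}$-valued equation
\begin{equation}\label{source}
-dY=\tfrac12\big(Z_1\hat dB^1+Z_2\hat dB^2\big)-ZdW,\qquad Y(T)=\xi,
\end{equation}
and put $f(\xi)=Z_1$. By Lemma \ref{shift}, $Z_i=R_i\xi+\frac12(S_{i1}Z_1+S_{i2}Z_2)$. If $\xi=e_qI^W(\gamma;\varphi)$ with $\gamma$ a word over $\{1,2\}$, the solution is
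\begin{equation}\label{spread}
Z_i=\sum_{\gamma=\alpha i\beta}2^{-|\beta|}e_q[\alpha|\beta;\varphi].
\end{equation}

Let $\varphi_n$ be the positive constant function of norm one in $L^2(\Delta_{n+1})$. For a configuration $c$ of level $n$ and $u\in\cH^{\cQ}$, define the coordinate $u(c)=\langle u,[c;\varphi_n]\rangle$. Then
\begin{equation}\label{coord}
\sum_cu(c)^2\leq\|u\|^2,\qquad(K_Mu)(c)=\sum_{\tilde c^+=c}u(\tilde c),\qquad(K_M^*u)(c)=u(c^+),
\end{equation}
where $u(c^+)=0$ if $c^+$ is undefined. For a binary $c=(q,\alpha,\beta)$ of level $n$, let $\xi_c=e_qI^W(\alpha1\beta;\varphi_n)$. This terminal value has norm one, and by \eqref{spread},
\begin{equation}\label{pos}
f(\xi_c)(c)=2^{-|\beta|},\qquad f(\xi_c)(\tilde c)\geq0\quad\text{for all }\tilde c.
\end{equation}

\begin{theorem}[Undecidability of well-posedness]\label{main}
Let $\cE_t=\cF_t$ and $d,l\geq2$. From a Turing machine $M$ one can compute a pure noise game satisfying (H1) and (H2) such that, for every $T>0$:

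(i) if $M$ is mortal, the game is well posed;

(ii) if $M$ is not mortal, the game has no equilibrium point for any terminal value outside a meagre subspace of $L^2(\cF_T;\R^m)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{imit} to $K=K_M\oplus2^{k+1}K_M$ and the source $(f,f)$, with $f$ given by \eqref{source}. The result is a pure noise game whose coefficients do not depend on $T$. Equation \eqref{fixed} becomes
\begin{equation}\label{two}
u'=K_Mu'+f(\xi),\qquad u''=2^{k+1}K_Mu''+f(\xi).
\end{equation}
If $M$ is mortal, then $K$ is nilpotent by Lemma \ref{sim}(ii), so $I-K$ is invertible. This proves (i).

Suppose that $M$ is not mortal. By Section 2, it suffices to find one $\xi$ for which \eqref{two} has no solution. There are two cases.

{\it Case 1: some finite configuration $c$ has an infinite run.} Letters other than $1$ and $2$ are never touched by this run. Replacing them by $1$, we may assume that $c$ is binary. Let $\mathcal C$ be the finite set of configurations of the same level that have infinite runs. A configuration belongs to $\mathcal C$ if and only if its successor exists and belongs to $\mathcal C$. Hence, by \eqref{coord},
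$$\sum_{\tilde c\in\mathcal C}(K_Mu')(\tilde c)=\sum_{\tilde c\in\mathcal C}u'(\tilde c).$$
The first equation of \eqref{two} therefore forces $\sum_{\tilde c\in\mathcal C}f(\xi)(\tilde c)=0$. For $\xi=\xi_c$ this contradicts \eqref{pos}.

{\it Case 2: every finite configuration has a finite run.} On each level, $K_M$ now acts on coordinates by a nilpotent matrix with nonnegative entries. Any solution of \eqref{two} thus satisfies
$$u''(c)=\sum_{j\geq0}2^{(k+1)j}\big(K_M^jf(\xi)\big)(c).$$
For each $r\geq1$ choose a run $c^r_0,\dots,c^r_r$ as in Lemma \ref{sim}(iii), using a different level for each $r$. Put $\xi=\sum_r2^{-r}\xi_{c^r_0}$. By \eqref{pos}, all terms in the formula for $u''(c)$ are nonnegative. The term $j=r$ gives
$$u''(c^r_r)\geq2^{(k+1)r}\cdot2^{-r}\cdot2^{-kr}=1\qquad\text{for every }r.$$
This contradicts the inequality in \eqref{coord}.
\end{proof}

\begin{corollary}[No effective criterion]\label{nocrit}
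Fix $T>0$, $d,l\geq2$ and $\cE_t=\cF_t$. Each of the following properties of a game satisfying (H1) and (H2) is undecidable:

(i) the game is well posed;

(ii) it has an equilibrium point (or a unique one) for every $\xi$;

(iii) the FBDSDE \eqref{state}, \eqref{ham} has a solution (or a unique one) for every $\xi$.

\noindent None of them is equivalent to a first-order formula over the real field, in the coefficients, that can be generated by an algorithm from the dimensions.
\end{corollary}
\begin{proof}
Each property holds in case (i) of Theorem \ref{main} and fails in case (ii). Undecidability follows from (C1). The last assertion follows because first-order statements about the real field with rational parameters are decidable \cite{Tar}.
\end{proof}

\begin{remark}
The last assertion covers every effectively given finite combination of rank conditions, matrix inequalities and algebraic Riccati equations. The backward integral is essential. If $A_2,B_2,C_2,D_2$ vanish, the standard estimate for backward equations shows that $(v_1,v_2)\mapsto(Y(0),Y,Z)$ has norm $O(\sqrt T)$. Every such game is therefore well posed for small $T$.
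\end{remark}

With scalar Brownian motions the tape has only one letter. Its two halves can still serve as counters.

\begin{theorem}[Undecidability with scalar noises]\label{scalar}
Fix $T>0$, $d,l\geq1$ and $\cE_t=\cF_t$. It is undecidable whether a game satisfying (H1) and (H2), with a constant rational terminal value, has an equilibrium point.
\end{theorem}
\begin{proof}
Let $\cH_{a,b}$ be the summand of \eqref{chaos} with words $1^a$ and $1^b$, and put $S=S_{11}$. Define a causal operator by $Gv=Y$, where $-dY=v\,\hat dB^1-ZdW$ and $Y(T)=0$.

By \eqref{gap}, $G$ maps $\cH_{a,b}$ into $\cH_{a,b+1}$ by inserting a variable on which the kernel does not depend. So $G^*$ vanishes on $\cH_{a,0}$, and maps $\cH_{a,b+1}$ into $\cH_{a,b}$ by integrating that variable between its neighbours. The operations on two counters are represented as follows:
$$\begin{array}{c|ccc}
&\text{increase}&\text{decrease}&\text{test for zero}\\\hline
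a&S^*G&G^*S&I-S^*S\\
b&G&G^*&I-SS^*
\end{array}$$
Each operator vanishes on $\cH_{a,b}$ if the decrease is impossible or the test fails. Otherwise it maps $\cH_{a,b}$ into the summand with the new counter values, and it sends a.e.\ positive kernels to a.e.\ positive kernels.

Given a two-counter machine with initial state $q_0$ and halting state $q_h$, form a matrix $K_0$ by adding the appropriate operator to entry $(q',q)$ for each transition from $q$ to $q'$. Using $\|S\|\leq1$ and $\|G\|\leq\sqrt T$, choose a rational $\epsilon>0$ with $\epsilon\|K_0\|<1$. Let $\mathbf 1\in\cH_{0,0}$ be the constant process. The equation
$$u=\epsilon K_0u+e_{q_0}\mathbf 1$$
has the unique solution $u=\sum_r\epsilon^rK_0^re_{q_0}\mathbf 1$. If the machine is in state $q$ with counters $(a,b)$ after $r$ steps, the $r$th term lies in $e_q\cH_{a,b}$ and has a positive kernel. The terms after halting vanish. Thus $u_{q_h}\neq0$ if and only if the machine halts.

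Add an unknown $w$ with the equation $w=S^*u$, and replace each $SS^*u_q$ by $Sw_q$. All entries are now realizable. Add one more scalar unknown $h$, with the equation $h=h+u_{q_h}$. The enlarged system is solvable if and only if the machine does not halt. It has the form \eqref{fixed}, because $\mathbf 1$ is the output $Y$ of the system with zero coefficients and terminal value $1$. The theorem follows from Lemma \ref{imit} and (C2).
\end{proof}

\subsection{Zero-sum case}

The imitation argument uses two different payoffs. With a single payoff the first-order condition is self-adjoint, and we use reversible machines instead. In the next theorem Player 2 does not affect the state. The saddle points are then the pairs $(u,0)$ in which $u$ minimizes $J(\cdot,0)$, so the theorem is equally a statement about optimal control.

\begin{theorem}[Undecidability for zero-sum games and optimal control]\label{zero}
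Let $\cE_t=\cF_t$ and $d,l\geq2$. From a reversible Turing machine $M$ one can compute a pure noise instance of Problem (ZSG), with $D_2=0$, such that for every $T>0$ the functional $J$ is convex in $v_1$ and:

(i) if $M$ is mortal, $J$ is uniformly convex in $v_1$, and there is a unique saddle point for every terminal value;

(ii) if $M$ is not mortal, $J$ is not uniformly convex in $v_1$, and there is no saddle point for any terminal value outside a meagre subspace.

\noindent Consequently, uniform convexity is undecidable, and so is the existence of a saddle point, or of an optimal control, for every terminal value.
\end{theorem}
\begin{proof}
Write $K_M=P^*Q$ and $f=P^*L$, where $f$ is given by \eqref{source}. Set
$$J=\tfrac12\|v_1\|^2-\tfrac12\|v_2\|^2-\tfrac12\langle Pv_1,Qv_1+L\xi\rangle.$$
By polarization, the inner product is a difference of squared norms of outputs. Appending states as in \eqref{append} puts $J$ in the form \eqref{zs}. Its gradient in $v_1$ is $\frac12(Hv_1-f(\xi))$, where
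$$H=2I-K_M-K_M^*.$$
By Lemma \ref{sim}(iv), $\|K_M\|\leq1$. Hence
$$\langle Hv,v\rangle=\|v-K_Mv\|^2+\|v\|^2-\|K_Mv\|^2\geq\|(I-K_M)v\|^2,$$
so $J$ is convex in $v_1$. If $M$ is mortal, $I-K_M$ is invertible, and the convexity is uniform. The quadratic part of $J$ does not depend on the terminal value, so (i) follows.

Suppose that $M$ is not mortal. For each $s\geq1$ take a run of $4^s$ steps as in Lemma \ref{sim}(iii), using a different level for each $s$. Let $c^s$ be a configuration of this run whose right word is empty, and put $\xi=\sum_s2^{-s}\xi_{c^s}$. By \eqref{pos}, the coordinates of $f=f(\xi)$ are nonnegative and $f(c^s)\geq2^{-s}$. Assume that $Hu=f$ for some $u\in\cH^{\cQ}$.

By Lemma \ref{sim}(iv), the graph with edges $c\to c^+$ is a disjoint union of finite paths and cycles. By \eqref{coord}, $H$ acts on each of them as minus the second difference, with zero values beyond the ends of a path. If $c^s$ lay on a cycle, summing $Hu=f$ over the cycle would give $0\geq2^{-s}$. So $c^s$ lies on a maximal path $c_1,\dots,c_\rho$, with $\rho>4^s$.

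The numbers $h_j=j(\rho+1-j)/2$ satisfy $h_0=h_{\rho+1}=0$. For $1\leq j\leq\rho$ they also satisfy $2h_j-h_{j-1}-h_{j+1}=1$ and $h_j\geq\rho/2$. Summation by parts gives
$$\sum_{j=1}^\rho u(c_j)=\sum_{j=1}^\rho h_jf(c_j)\geq2^{-s-1}\rho.$$
By the Cauchy--Schwarz inequality, $\sum_ju(c_j)^2\geq4^{-s-1}\rho>\frac14$. This holds on infinitely many disjoint paths, which contradicts \eqref{coord}.

Thus $J(\cdot,0)$ has no minimizer for this $\xi$, and in particular it is not uniformly convex. The argument of Section 2, applied to $H$, gives the assertion about a meagre subspace. The last statement follows from (C1).
\end{proof}

\section{An example on a nonzero-sum game}

In this section we construct games whose terminal value is a constant vector and whose equilibrium has a prescribed size on each level. Let $T$ be rational. We consider two settings:
\begin{itemize}
\item[(a)] $d,l\geq2$ and $\cE_t=\cF_t$;
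\item[(b)] $d=3$, $l=4$ and $\cF^W_t\subseteq\cE_t\subseteq\cF_t$.
\end{itemize}
Setting (b) includes the information $\cE_t=\cF^W_t$ used in the filtering example of \cite{HX}.

A {\it schedule} is a partial function $x:\mathbb N\to\mathbb N$, together with a program that, given $N$ in binary, decides whether $x(N)$ is defined and computes it, using space $O(\log N)$. Put $a_N=4^{-x(N)}$ if $x(N)$ is defined, and $a_N=0$ otherwise.

\begin{proposition}\label{example}
Let $T$ be rational, and assume (a) or (b). From a schedule one can compute a game satisfying (H1) and (H2), with a constant rational terminal value, that has an equilibrium point if and only if $\sum_Na_N<\infty$.

In setting (a), and in setting (b) with $\cE_t=\cF_t^W$, there is at most one equilibrium point. At that point
$$J_2=-\frac32\sum_{N\geq2}b_N,$$
where $(b_N)$ is a computable sequence of nonnegative rationals and $b_N\geq a_N$ for all large $N$.
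\end{proposition}
\begin{proof}
We proceed in three steps.

\medskip
$(i)$ {\it The machine.} Let $n=3N+1$ in setting (a), let $n=3N+2$ in setting (b), and put $\mu_N=T^n/n!$. Multiplying the factors $T/j$ in floating point arithmetic with $O(\log N)$ digits gives $\mu_N$ within a factor of two. So we can compute, in space $O(\log N)$, an integer $h(N)$ with $1\leq4^{h(N)}\mu_N\leq16$. Put $\nu(N)=\max\{h(N)-x(N),0\}$ if $x(N)$ is defined, and $\nu(N)=0$ otherwise. Then
\begin{equation}\label{calib}
a_N\leq4^{\nu(N)}\mu_N\leq16a_N+\mu_N.
\end{equation}

Take $\Sigma=\{1,2\}^3$, with blank $\bl=111$ and end marker $\en=112$. For $N\geq2$, the configuration
$$c_N=(q_0,\ \bl,\ \bl^{N-2}\en)$$
has $N$ cells and level $3N$. We program a machine that works in two phases when started from $c_N$.

In the first phase it marks the leftmost cell, counts the cells in binary, and computes $\nu(N)$. This needs $O(\log N)$ cells of work space, so it succeeds for all large $N$. The behaviour for the other values of $N$ will not matter.

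In the second phase it keeps an integer $j$, initially $\nu(N)$, in binary without leading zeros. It decreases $j$ by one until $j=0$, and then halts. The passage from $j$ to $j-1$ takes $O(j)$ steps, uniformly in $N$. We arrange that it uses exactly one instruction from a set reserved for this purpose. Give the reserved instructions weight $w_\iota=2$, and all others weight $w_\iota=1$.

Let $\zeta=(3+4\sqrt{-1})/5$. It has modulus one. It is not an algebraic integer, and hence not a root of unity. Let $\mathsf K$ be the matrix that sends each configuration $c$ to $\zeta w_\iota c^+$, where $\iota$ is the instruction applied, and to zero if $c^+$ is undefined. On each level $\mathsf K$ is a finite matrix.

A configuration has at most one successor. So every nonzero eigenvalue $\lambda$ of $\mathsf K$ on a level comes from a cycle, and satisfies $\lambda^\rho=\zeta^\rho w$ with $\rho\geq1$ and $w>0$. In particular $\lambda\neq1$. Thus $I-\mathsf K$ is invertible on every level, and
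$$b_N=\mu_N\big|(I-\mathsf K)^{-1}c_N\big|^2$$
is a computable sequence of rationals.

For large $N$ the run from $c_N$ terminates, so its configurations are distinct. Therefore $b_N/\mu_N$ is the sum, over this run, of the squared products of the weights used so far. The first phase contributes at most the number $|\cQ|(3N+1)8^N$ of binary configurations of level $3N$. The second phase contributes at least $4^{\nu(N)}$, and at most a constant times $\sum_{j\geq0}(j+1)4^{\nu(N)-j}$. Hence, for some constant $C$ and all large $N$,
$$4^{\nu(N)}\mu_N\leq b_N\leq C4^{\nu(N)}\mu_N+|\cQ|(3N+1)8^N\mu_N.$$
The last term is summable in $N$. By \eqref{calib}, $b_N\geq a_N$ for large $N$, and
\begin{equation}\label{sum}
\sum_Nb_N<\infty\iff\sum_Na_N<\infty.
\end{equation}

\medskip
$(ii)$ {\it Full information.} Assume (a). Identify $\mathbb C$ with $\R^2$, so that $\zeta$ is a rational rotation matrix. By Lemma \ref{sim}(i), $K=\zeta\sum_\iota w_\iota K_\iota$ is realizable. It acts by $\mathsf K$ on configurations and leaves kernels unchanged.

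For constant matrices $\Gamma_j$ and a constant vector $y$, the equation
$$-dY=\sum_j\Gamma_jY\hat dB^j-ZdW,\qquad Y(T)=y,$$
has the solution
\begin{equation}\label{regular}
Z=0,\qquad Y=\sum_{\beta=j_1\cdots j_b}\Gamma_{j_1}\cdots\Gamma_{j_b}y\,[\emptyset|\beta;1].
\end{equation}
Take the $\Gamma_j$ to be the transition matrices of a deterministic finite automaton that reads from right to left, and take $y$ to be its initial state. Adding the accepting coordinates shows that, for every regular language $\mathcal L$, the process $\sum_{\beta\in\mathcal L}[\emptyset|\beta;1]$ is an output for a constant terminal value.

Use $\mathcal L=\{\bl^{N-1}\en:N\geq2\}$ and apply $e_{q_0}S^*_{\bl,\bl}$. This gives a source whose value is
$$f=\sum_{N\geq2}[c_N;1],\qquad\|[c_N;1]\|^2=\mu_N.$$
The equation $u=Ku+f$ determines $u$ uniquely on each level. Its component of level $3N$, $N\geq2$, has squared norm $b_N$, and the other components vanish. So it has a square integrable solution if and only if $\sum_Nb_N<\infty$. Lemma \ref{imit} and \eqref{sum} prove the proposition in setting (a).

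\medskip
$(iii)$ {\it Partial information.} Assume (b). We store the whole tape in the $W$-word and mark the head with the letter $3$. Let $K'$ act on
$$e_q[\alpha_13\alpha_2|\beta;\varphi],\qquad\alpha_1,\alpha_2\text{ words over }\{1,2\},$$
as $\mathsf K$ acts on $(q,\alpha_1,\alpha_2)$, leaving $\beta$ and $\varphi$ unchanged. Let $K'$ vanish on all other summands. Put
$$\gamma_N=\bl\,3\,\bl^{N-2}\en,\qquad f'=e_{q_0}\sum_{N\geq2}[\gamma_N|\emptyset;1].$$
The $N$th term of $f'$ has squared norm $\mu_N$. As in step $(ii)$, the equation
\begin{equation}\label{prime}
u=K'u+f'
\end{equation}
has at most one solution, and it has one exactly when $\sum_Nb_N<\infty$. That solution has squared norm $\sum_Nb_N$. It is $\cF^W_t$-adapted, since all its $B$-words are empty.

It remains to turn \eqref{prime} into an equilibrium condition. Consider systems of the form
\begin{equation}\label{sweep}
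-dY=\theta\sum_{i,j\leq3}\Gamma_{ij}Z_i\hat dB^j+yv\,\hat dB^4-ZdW,\qquad Y(T)=0,
\end{equation}
with a scalar control $v$. We shall use finitely many of them, and we fix a rational $\theta\in(0,1)$ so small that all satisfy (H1). For $v=[i_1\cdots i_a|\beta;\varphi]$, repeated use of Lemma \ref{shift} gives
\begin{equation}\label{trans}
Y(0)=\theta^a\sum_{j_1,\dots,j_a\leq3}\Gamma_{i_1j_1}\cdots\Gamma_{i_aj_a}y\ I^B(j_1\cdots j_a4\beta;\varphi).
\end{equation}
The scalar choice $\Gamma_{ij}=\delta_{ij}$, $y=1$ shows that
$$V[\alpha|\beta;\varphi]=\theta^{|\alpha|}I^B(\alpha4\beta;\varphi)$$
is causal. The word $\alpha4\beta$ determines $\alpha$ and $\beta$, because $\alpha$ contains no $4$. Hence $\Lambda=V^*V$ is multiplication by $\theta^{2|\alpha|}$, and is injective.

The operator $VK'$ is also causal. Indeed, the rules \eqref{rules} have become the replacements
$$\ta3\to3\ta',\qquad\ta3\to\ta'3,\qquad\ta3\tb\to\ta'\tb3.$$
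For one such replacement $\pi\to\pi'$, take an automaton with states $0,\dots,|\pi|$ that reads from right to left. In the first and last states it may copy a letter $1$ or $2$. It may pass from state $s-1$ to state $s$ by reading the $s$th letter of $\pi$ from the right and writing the corresponding letter of $\pi'$.

Since $\pi$ contains exactly one $3$, a word admits at most one path from the first state to the last. That path exists exactly when the word has a single $3$ and the replacement applies, and it then performs the replacement. Let $\Gamma_{ij}$ be the matrix of the transitions that read $i$ and write $j$, and let $y$ be the first state. The last coordinate of \eqref{trans} is then $V$ applied to the rewritten word. The entries of $VK'$ are rational linear combinations of these outputs.

Finally, $Vf'=e_{q_0}\sum_N\theta^{|\gamma_N|}I^B(\gamma_N4;1)$ is an output for a constant terminal value. To see this, apply \eqref{regular} to the regular language $\{\gamma_N4:N\geq2\}$, multiply the $\Gamma_j$ by $\theta$, and read off $\theta^{-1}Y(0)$.

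We may therefore apply Lemma \ref{imit} to the realizable operator $I-\Lambda+\Lambda K'$ and the source $\Lambda f'=V^*(Vf')$. The equilibrium points are the pairs $(u,u)$ with
\begin{equation}\label{proj}
u=\Pi u,\qquad\Pi\Lambda(u-K'u-f')=0.
\end{equation}
A solution of \eqref{prime} is $\cF^W_t$-adapted, so it solves \eqref{proj}.

Conversely, let $\Pi_0$ be the projection onto the $\cF^W_t$-adapted processes, that is, onto the summands with $\beta=\emptyset$. It commutes with $\Lambda$ and $K'$, it fixes $f'$, and $\Pi_0\Pi=\Pi_0$. If $u$ solves \eqref{proj}, applying $\Pi_0$ and using the injectivity of $\Lambda$ shows that $\Pi_0u$ solves \eqref{prime}. When $\cE_t=\cF^W_t$ we have $\Pi_0u=u$, which also gives uniqueness. Together with \eqref{sum}, this proves the proposition in setting (b).
\end{proof}

\begin{theorem}[Degree of the existence problem, and a noncomputable payoff]\label{degree}
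Let $T$ be rational. Assume (a), or (b) with $\cE_t=\cF^W_t$. Consider games satisfying (H1) and (H2) with a constant rational terminal value.

(i) Existence of an equilibrium point is $\Sigma^0_2$-complete.

(ii) There is such a game that has exactly one equilibrium point, and whose equilibrium payoff $J_2$ is not computable. An oracle for rational approximations of this number would solve the halting problem.

\noindent For every other information structure allowed in (b), existence is $\Sigma^0_2$-hard.
\end{theorem}
\begin{proof}
(i) Given a program that enumerates a set, put $x(2^s)=0$ if it outputs a new element at step $s$, and leave $x$ undefined elsewhere. Simulating $s$ steps takes space $O(s)$, so $x$ is a schedule. The game of Proposition \ref{example} has an equilibrium point if and only if the set is finite. By (C3), existence is $\Sigma^0_2$-hard in all cases of (a) and (b).

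For the upper bound, let $\mathcal D$ be the countable dense set of finite sums of multiple integrals whose kernels are polynomials with rational coefficients. Inner products on $\mathcal D$ are computable rationals. Consider one step of the Picard iteration, which maps a given drift and a given coefficient of $\hat dB$ to $(Y(0),Y,Z)$.

The contribution of the coefficient of $\hat dB$ is given by Lemma \ref{shift} and \eqref{gap}. A drift $g=[\alpha|\beta;\varphi]$ contributes $Y(t)=\E[\int_t^Tg(\tau)d\tau|\cF_t]$. This has the same words as $g$, and the kernel
$$\int_t^{r_1}\varphi(s,\tau,r)\,d\tau,$$
where $r_1=T$ if $\beta=\emptyset$. The corresponding $Z$ is obtained by deleting the last letter of $\alpha$ and setting the last variable of $s$ equal to $t$; it is zero if $\alpha=\emptyset$.

All these operators, and their adjoints, act by relabelling variables, inserting a variable, or integrating between two variables or endpoints. They therefore map $\mathcal D$ computably into itself. So does $\Pi$, which here is $I$ or $\Pi_0$. The Picard iteration converges in operator norm at a computable geometric rate. It follows that $\|\cA^*v\|$ and $\langle\cB\xi,v\rangle$ are computable, uniformly in the game and in pairs of controls $v$ with components in $\Pi\mathcal D$.

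By the Riesz representation theorem, \eqref{foc} is solvable if and only if there is an integer $C$ such that
$$|\langle\cB\xi,v\rangle|\leq C\|\cA^*v\|\qquad\text{for all such }v.$$
A violation of one of these inequalities is detected at a finite precision. The condition is therefore $\Sigma^0_2$.

(ii) Enumerate the halting set without repetitions. Let $x(2^s)$ be the element output at step $s$, if there is one, and leave $x$ undefined elsewhere. Then $x$ is a schedule and $\sum_Na_N\leq4/3$. Proposition \ref{example} gives a game with a unique equilibrium point and $J_2=-\frac32\sum_Nb_N$. Fix $N_0$ such that $b_N\geq a_N$ for $N>N_0$.

Suppose that approximations of $J_2$ are available, and let $e\in\mathbb N$. Since the partial sums of $\sum_Nb_N$ are computable, we can find $N_1\geq N_0$ with $\sum_{N>N_1}b_N<4^{-e}$. Then $x(N)=e$ is impossible for $N>N_1$. So $e$ belongs to the halting set if and only if $x(N)=e$ for some $N\leq N_1$, which can be checked.
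\end{proof}

\begin{remark}
A $\Sigma^0_2$-complete set is not computably enumerable, and neither is its complement. In the settings of Theorem \ref{degree}(i), any system of sufficient conditions for existence, with certificates that an algorithm can check, therefore misses some games that have an equilibrium point. The same holds for conditions that certify nonexistence.
\end{remark}

\section{Conclusion}

The maximum principle and verification theorem reduce an LQ game of a BDSDE to a linear initial coupled FBDSDE. We have shown that, with constant coefficients and on an arbitrarily short horizon, this FBDSDE can carry out arbitrary computations. Under full information, and with noises of dimension at least two, there is no effective test for well-posedness or uniform convexity, and a unique equilibrium may have a noncomputable payoff. Existence for a constant terminal value is also undecidable with scalar noises under full information, and with $(d,l)=(3,4)$ when only $W$ is observed. Games of BDSDEs are a special case of the initial coupled forward-backward games of \cite{HX}, so these obstructions apply to that class as well.

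Our constructions use state spaces whose dimension grows with the machine. They do not determine how small the state can be. Nor do they settle whether well-posedness is decidable when $\min\{d,l\}=1$, or when $\cE_t=\cF^W_t$.

\end{document}
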